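\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\obs}{\mathfrak{a}}
\newcommand{\Fb}{\check{\mathcal{F}}}
\newcommand{\Def}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Img}{Im}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Out}{out}
\DeclareMathOperator{\In}{in}
\DeclareMathOperator{\leak}{leak}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{Equilibria of Belief Propagation and Bethe Critical Points
in Large and Infinite Volume}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On a finite system, the equilibria of the transport equation
$\dot u=\partial\Phi(u)$ underlying Belief Propagation are the critical
points of Bethe free energy. We determine the graphs of bounded degree over
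which this remains true in infinite volume, for bounded potentials.
With hard constraints, they are the recurrent graphs. Without hard
constraints, they are the graphs with no expanding flow, which for Cayley
graphs means subexponential growth. For finite unconstrained systems, we show
that the $\ell^s$ norm of the velocity controls the defect of criticality
independently of the volume if and only if $s=2$ or growth is uniformly
subexponential.
\end{abstract}

\section*{Introduction}

Cluster approximations were designed for infinite crystals, and message
passing algorithms are run on networks much larger than the range of their
interactions. Both uses call for theorems that do not depend on the number of
variables. This note asks whether the correspondence between Belief
Propagation and Bethe free energy is such a theorem, and finds that the answer
depends on the large scale geometry of the network. Section 1 develops the
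local identities and the constructions we need. Section 2 proves the
correspondence theorems.

The approximations of Bethe and Kikuchi \cite{Bet35,Kik51} replace the free
energy by a combination $\Fb=\sum_\alpha c_\alpha\mathcal F_\alpha$ of free
energies of regions. This is a functional on consistent beliefs, that is, on
collections of local probabilities $q_\alpha$ which are marginals of one
another. Yedidia, Freeman and Weiss \cite{YFW05} related its critical points
to the fixed points of the message update
\[ m_{\alpha\beta}\leftarrow m_{\alpha\beta}\cdot
   \frac{\Sigma^{\beta\alpha}q_\alpha}{q_\beta}, \]
where $\Sigma^{\beta\alpha}$ denotes marginalisation. Peltre \cite{Pel19}
identified this algorithm with an Euler scheme for an equation
$\dot u=\partial\Phi(u)$ on potentials. His theorems 3 and 5 state that the
critical points of $\Fb$ are the consistent points in the homology class of
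the initial potentials.

A consistent point is an equilibrium of this equation. The converse requires
an argument, because different messages may define the same
beliefs,\footnote{This gauge invariance is discussed in \cite{DLM11}.}
so that a flux could keep circulating while beliefs stay fixed.
Martin, Lasgouttes and Furtlehner \cite{MLF11} excluded this on finite factor
graphs with positive factors. Peltre excluded it on finite hypergraphs, and
called the property faithfulness
\cite[propositions 5.17--5.19]{Pel20}, \cite[proposition 30]{Pel23}.
To our knowledge this is the strongest available form of the correspondence
for this equation. It concerns exact equilibria of finite systems.

We remove both restrictions. Consider systems of finite range over a connected
graph $G$ of bounded degree. Theorems 1 to 3 show that equilibria always
coincide with critical points:
\begin{itemize}
\item for bounded potentials with hard constraints, if and only if $G$ is
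recurrent;
\item for bounded potentials without hard constraints, if and only if $G$
carries no expanding flow, which for vertex-transitive $G$ means that growth
is subexponential;
\item for arbitrary potentials, if and only if $G$ is finite.
\end{itemize}
On $\Z^d$, the bounded correspondence therefore holds in every dimension
without hard constraints, and exactly for $d\le2$ with them. It fails on
amenable groups of exponential growth, even without constraints.

Theorem 4 treats approximate equilibria of finite unconstrained systems.
Suppose that beliefs are bounded below and that one step of the algorithm
changes each log-belief by at most $\eps$. Over a graph of uniformly
subexponential growth, the beliefs are then everywhere within $O(\eps)$ of an
exact critical point, for potentials everywhere within $O(\eps)$ of the given
ones, with constants independent of the volume. The underlying estimate fails
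over every other graph of bounded degree, in every $\ell^s$ norm except
$\ell^2$.

The positive results start from Peltre's idea of pairing the flux with the
differential of the beliefs. We localise this pairing in two ways, with a
cutoff and on each interaction mode. The negative results come from exact
solutions of the non-linear equation, the main construction turning an
expanding flow into an inconsistent equilibrium of a plaquette approximation.
We make no claim about existence of critical points or convergence of the
algorithm.

\section{Differential and Geometric Structures}

\subsection{Statistical System}

\subsubsection{Regions.}

A system consists of a countable set $\Omega$ of variables, finite sets
$(E_i)_{i\in\Omega}$, a collection $X$ of finite non-empty subsets of $\Omega$
called regions, and non-empty sets $E_\alpha\subseteq\prod_{i\in\alpha}E_i$ of
allowed configurations. We assume that $X$ is closed under non-empty
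intersections.\footnote{The empty region of \cite{Pel19} carries only
constants, which normalisation removes.}
An arrow $\alpha\to\beta$ is a strict inclusion $\alpha\supsetneq\beta$ of
regions, and we assume that restriction then maps $E_\alpha$ onto $E_\beta$.
The system is \emph{free} if every $E_\alpha$ is the full product, so that
there are no hard constraints.

A statistical field $p$ is a collection of probability measures $p_\alpha$ on
the sets $E_\alpha$. It is consistent if $dp=0$, where
\[ (dp)_{\alpha\beta}=p_\beta-\Sigma^{\beta\alpha}p_\alpha. \]
We require every system to admit a consistent statistical field, possibly with
zeros. This holds as soon as one global configuration satisfies all
constraints.

\subsubsection{Geometry.}

Let $G$ be a countable graph of bounded degree with vertex set $V$. We write
$V_n(v)$ for the ball of radius $n$ around $v$. A connected graph has
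subexponential growth if $|V_n(v)|=e^{o(n)}$. Any graph has uniformly
subexponential growth if $\sup_v|V_n(v)|=e^{o(n)}$.

A system lies \emph{over $G$} if its variables have positions in $V$ and some
$N$ bounds the degrees of $G$, the cardinals $|E_i|$, the number of variables
at each vertex and the diameters of the regions. We then say that it is
$N$-local. The cardinal of a region and the number of regions meeting it are
bounded in terms of $N$. All systems below lie over a graph. We give each
region the position of one of its variables, and each arrow $\alpha\to\beta$
the position of $\beta$.

\subsection{Observables and Beliefs}

\subsubsection{Observable Fields.}

Let $\obs_\alpha=\R^{E_\alpha}/\R$. Its dual $\obs_\alpha^*$ is the space of
signed measures of mass zero. We write $|f|$ for the standard deviation of
$f\in\obs_\alpha$ under the uniform law, and $|\omega|$ for the dual norm. The
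$\ell^s$ norm of the local norms of a field is denoted by $\|\cdot\|_s$.

Set $\obs_0=\prod_\alpha\obs_\alpha$ and
$\obs_1=\prod_{\alpha\to\beta}\obs_\beta$. As in \cite{Pel19}, define
\[ (\partial\varphi)_\beta=\sum_{\alpha\to\beta}\varphi_{\alpha\beta}
   -\sum_{\beta\to\gamma}\varphi_{\beta\gamma},
   \qquad (\zeta u)_\alpha=\sum_{\beta\subseteq\alpha}u_\beta . \]
The inverse of $\zeta$ is
$(\mu U)_\alpha=\sum_{\beta\subseteq\alpha}\mu_{\alpha\beta}U_\beta$, where
$\mu$ is the M\"obius function of $X$. The M\"obius numbers are
$c_\beta=\sum_{\alpha\supseteq\beta}\mu_{\alpha\beta}$. All these sums are
finite.

\subsubsection{Transport Equation.}

Potentials $u\in\obs_0$ define beliefs
$q_\alpha\propto e^{-(\zeta u)_\alpha}$. The map $u\mapsto q$ is a bijection
onto the positive statistical fields. The flux and the velocity are
\[ \Phi_{\alpha\beta}=\ln q_\beta-\ln\Sigma^{\beta\alpha}q_\alpha,
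   \qquad \Xi=\partial\Phi. \]
Normalised Belief Propagation is the map $u\mapsto u+\Xi(u)$. Started from
$h$, it stays in the class $[h]=h+\Img\partial$. We call $u$ an
\emph{equilibrium} if $\Xi(u)=0$.

We say that $u$, or $q$, is \emph{$M$-bounded} if $q_\alpha\ge1/M$ on
$E_\alpha$ for all $\alpha$, and \emph{bounded} if this holds for some $M$.
The latter is equivalent to $\|u\|_\infty<\infty$. The symbols $\lesssim$ and
$\asymp$ hide constants depending only on $N$ and $M$.

\subsubsection{Dissipation.}

The dissipation along an arrow $a$ is $J_a=\langle(dq)_a,\Phi_a\rangle$.

\begin{lemma}\label{dissipation}
If $u$ is $M$-bounded, then $J_a\asymp|(dq)_a|^2\asymp|\Phi_a|^2$.
\end{lemma}

\begin{proof}
For $a=(\alpha\to\beta)$, the functions $P=q_\beta$ and
$Q=\Sigma^{\beta\alpha}q_\alpha$ take values in $[1/M,1]$, and
$J_a=\sum(P-Q)(\ln P-\ln Q)$. The mean value theorem gives
$\sum(P-Q)^2\le J_a$ and $\sum(\ln P-\ln Q)^2\le MJ_a$. Hence
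$|(dq)_a|^2+|\Phi_a|^2\lesssim J_a\le|(dq)_a|\,|\Phi_a|$.
\end{proof}

\subsection{Interaction Modes}

In this subsection the system is free. For each $i$, choose a basis of
$\R^{E_i}$ which contains $1$ and is orthonormal for the uniform law.
A \emph{mode} is a product $\chi=\prod_{i\in S}\chi_i$ of non-constant basis
elements, where $S$ is a non-empty subset of some
region.\footnote{Modes are coordinates for the classical interaction
decomposition, see \cite[theorem 1]{Pel19}.}
The regions containing $S$ form a finite set $X_\chi$ with a least element
$\bar\chi$. We give $\chi$ the position of $\bar\chi$.

The modes with $\alpha\in X_\chi$ form an orthonormal basis of $\obs_\alpha$.
We write $f^\chi$ for the coordinates of an observable, and
$\omega^\chi=\langle\omega,\chi\rangle$ for the moments of a measure.
Marginalisation preserves moments, and
$\langle\omega,f\rangle=\sum_\chi\omega^\chi f^\chi$ when $\omega$ has mass
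zero.

On the coordinates of one mode, $\partial$ is the ordinary divergence of the
finite graph $X_\chi$. Summation by parts therefore gives, for any numbers
$z_\alpha$,
\begin{equation}\label{green}
 \sum_{\alpha\to\beta\text{ in }X_\chi}(z_\beta-z_\alpha)\,
 \varphi^\chi_{\alpha\beta}
 =\sum_{\alpha\in X_\chi}z_\alpha\,(\partial\varphi)^\chi_\alpha .
\end{equation}
In particular $\sum_{\alpha\in X_\chi}(\partial\varphi)^\chi_\alpha=0$.
Let $J_a^\chi=(dq)_a^\chi\,\Phi_a^\chi$ if the arrow $a$ lies in $X_\chi$, and
$J_a^\chi=0$ otherwise. In the first case $a$ and $\chi$ are at distance at
most $N$.

\begin{prop}\label{balance}
There is $K=K(N,M)\ge1$ such that every $M$-bounded $u$ satisfies
\[ \sum_\chi J_a^\chi=J_a,\qquad \sum_\chi|J_a^\chi|\le KJ_a,\qquad
   \Big|\sum_aJ_a^\chi\Big|\le
   \sum_{\alpha\to\bar\chi}|(dq)_{\alpha\bar\chi}|\,|\Xi_\alpha|. \]
\end{prop}

\begin{proof}
The first relation is the pairing in coordinates. The second follows from the
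Cauchy--Schwarz inequality and lemma \ref{dissipation}. The third follows from
\eqref{green} with $\varphi=\Phi$ and
$z_\alpha=q_\alpha^\chi-q_{\bar\chi}^\chi$.
\end{proof}

\subsection{Flows}

\subsubsection{Expanding Flows.}

A \emph{flow} of range $R$ is a bounded function
$\theta:V\times V\to[0,\infty)$ vanishing on pairs at distance greater than
$R$. Its edges are the ordered pairs where it is positive. We set
\[ \Out(v)=\sum_w\theta(v,w),\qquad \In(v)=\sum_w\theta(w,v). \]
A non-zero flow is \emph{expanding} if $\Out\ge\Lambda\In$ everywhere, for
some $\Lambda>1$.\footnote{Block and Weinberger \cite{BW92} characterise
non-amenability by bounded flows with a uniform additive gain. Here the gain
is proportional, and the flow may decay at infinity.}

For our constructions, call a flow \emph{steep} if
$\theta(v,w)\theta(w,v)=0$ for all $v,w$, if $\Out\le1/4$, and if
$\Out(v)\ge10^8\In(v)$ whenever $\Out(v)>0$. An edge $(v,w)$ is
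\emph{terminal} if $\Out(w)=0$. We write $\leak_s(\theta)$ for the $\ell^s$
norm of $\sqrt\theta$ on terminal edges.

\begin{lemma}\label{amplify}
If $G$ carries an expanding flow, then the balls around some vertex grow
exponentially, and $G$ carries a non-zero steep flow without terminal edges.
\end{lemma}

\begin{proof}
For balls around a vertex where $\Out>0$, we have
\[ \sum_{V_{n+R}}\Out\ \ge\ \Lambda\sum_{V_{n+R}}\In
   \ \ge\ \Lambda\sum_{V_n}\Out. \]
As $\Out$ is bounded, the first claim follows.

The kernel $P(v,w)=\theta(v,w)/\Out(v)$ is stochastic on $\{\Out>0\}$, and
$\sum_v\Out(v)P(v,w)\le\Out(w)/\Lambda$. So $\Out(v)P^n(v,w)$ is an expanding
flow of ratio $\Lambda^n$, and we may assume $\Lambda\ge10^8$. Now replace
$\theta(v,w)$ by the positive part of $\theta(v,w)-\theta(w,v)$. This subtracts
the same amount from $\Out(v)$ and $\In(v)$, so the flow remains non-zero and
expanding of ratio $\Lambda$. Finally rescale it.
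\end{proof}

\subsubsection{Growth.}

The next proof is a finite form of Furstenberg's argument on subperiodic
trees, which Lyons applied to Cayley graphs \cite{Lyo95}.

\begin{lemma}\label{trees}
Suppose that $G$ does not have uniformly subexponential growth, and let
$2<s\le\infty$. There are finitely supported steep flows of a common range,
with $\max\Out=1/4$ and $\leak_s$ arbitrarily small. If $G$ is moreover
vertex-transitive, it carries an expanding flow.
\end{lemma}

\begin{proof}
There is $\lambda>1$ such that $|S|\lambda^{-n}$ is unbounded as $S$ ranges
over the spheres of $G$, with $n$ the radius of $S$. Given $S$, take a
geodesic spanning tree of the corresponding ball, rooted at its centre. Let
$\nu(v)$ be the number of points of $S$ in the subtree of $v$, and let $n(v)$
be $n$ minus the depth of $v$. Choose $o$ maximising
$\nu(v)\lambda^{-n(v)}$. The maximum is at least $|S|\lambda^{-n}$, and
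degrees are bounded, so $n(o)$ can be made arbitrarily large. By maximality,
$\kappa(v)=\nu(v)/\nu(o)$ is at most $\lambda^{-j}$ when $v$ is $j$
generations below $o$.

Let $\Lambda=10^8$, fix an integer $R$ with $\lambda^{R(1-2/s)}>\Lambda$, and
put $l=\lfloor n(o)/R\rfloor$. For $0\le j<l$, for $v$ in generation $jR$
below $o$ and for each descendant $w$ of $v$ in generation $(j+1)R$, set
\[ \theta(v,w)=\tfrac14\Lambda^j\kappa(w). \]
Then $\Out(v)=\frac14\Lambda^j\kappa(v)\le\frac14=\Out(o)$. Also $\In(o)=0$,
and $\Out(v)=\Lambda\In(v)$ for $j\ge1$. So $\theta$ is steep. Its terminal
edges end in generation $lR$, where $\kappa$ has sum $1$ and is at most
$\lambda^{-lR}$. Hence
\[ \leak_s(\theta)^2\le\Lambda^l\lambda^{-lR(1-2/s)}\longrightarrow0
   \qquad(l\to\infty). \]
If $G$ is vertex-transitive, move $o$ to a fixed vertex and take a pointwise
limit along a subsequence. The terminal edges escape to infinity and
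$\Out(o)=1/4$, so the limit is expanding.
\end{proof}

\subsection{Plaquette Systems}

\subsubsection{Gluing.}

Let $I$ be a set of spins with values $\pm1$, covered by finite
\emph{families} of at least two spins. Assume that each spin is in at most two
families, and that two families share at most one spin. Let
$\Omega=I\times\{-1,0,1\}$, all variables being binary. As regions we take
\[ F^0=F\times\{0\},\qquad F^\pm=F\times\{0,\pm1\}, \]
where $F$ is a family or a shared spin. This is a free system, whose regions
are the intersections of its maximal regions.\footnote{When the families are
the edges of a path, it is Kikuchi's square approximation on a strip of width
three. In general all M\"obius numbers are $\pm1$.}
We identify $I$ with the layer $I\times\{0\}$.

A spin $x$ has \emph{bias} $A$ if its law is proportional to $e^{Ax}$, that
is, if its mean is $\tanh A$. Suppose that each family $f$ is given a positive
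law $r_f$ and a tilted law
\[ \tilde r_f\ \propto\ r_f\cdot\exp\sum_{k\in f}y_{fk}\,x_k. \]
The \emph{triple} of $k$ in $f$ is $(A,B,y)$, where $A$ and $B$ are the biases
of $x_k$ under $r_f$ and $\tilde r_f$, and $y=y_{fk}$.

\begin{lemma}\label{gluing}
Suppose that the two triples of each shared spin are related by
\begin{equation}\label{reflect}
 (A',B',y')=(A+\xi,\ B-4\xi,\ y+2\xi),\qquad \xi=4A-4B-11y.
\end{equation}
For each shared spin $k$, let $C=2A-B-3y$ and $D=B+2y$. Define beliefs which
are uniform on the layers $\pm1$, independently of the layer $0$, where they
are
\[ q_{f^\pm}=r_f,\qquad q_{f^0}=\tilde r_f,\qquad
   q_{k^\pm}\propto e^{Cx_k},\qquad q_{k^0}\propto e^{Dx_k}. \]
Then $\Xi_{k^0}=\Xi_{k^\pm}=0$, and
$\Xi_{f^0}=-2\,\Xi_{f^\pm}=2\sum y_{fk}x_k$, the sum being over the unshared
spins of $f$.
\end{lemma}

\begin{proof}
The flux on $f^\pm\to f^0$ is $\sum_ky_{fk}x_k$. For a shared spin $k\in f$,
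the fluxes on
\[ f^\pm\to k^\pm,\qquad f^\pm\to k^0,\qquad f^0\to k^0,\qquad k^\pm\to k^0 \]
are $x_k$ times $C-A$, $D-A$, $D-B$ and $D-C$ respectively. There are no other
arrows. The coefficient of $x_k$ in $\Xi$ is therefore
\[ 2A-y-C-D\ \text{ at }f^\pm,\qquad B+2y-D\ \text{ at }f^0,\qquad
   3C-A-A'-D\ \text{ at }k^\pm. \]
The first two vanish by definition of $C$ and $D$. They also vanish in the
other family of $k$, because \eqref{reflect} preserves $2A-y$ and $B+2y$. The
third equals $4A-4B-11y-\xi=0$. The coefficient at $k^0$ then vanishes by
\eqref{green}. An unshared spin appears only on the two arrows
$f^\pm\to f^0$.
\end{proof}

\subsubsection{Realisation of Flows.}

We now turn a steep flow into inconsistent beliefs whose velocity comes only
from the terminal edges.

\begin{prop}\label{realise}
Let $\theta$ be a non-zero steep flow of range $R$ on $G$. There are a free
$N$-local system over $G$ and $M$-bounded potentials on it such that
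\[ \|dq\|_\infty\asymp\sup\sqrt{\Out},\qquad
   \|\Xi\|_s\lesssim\leak_s(\theta)\quad(1\le s\le\infty). \]
Here $N$ and $M$ depend only on $G$ and $R$. The system depends only on the
support of $\theta$, and is finite when this support is finite.
\end{prop}

\begin{proof}
Let $W=\{\Out>0\}$ and $t_v=\sqrt{\Out(v)}\le1/2$. Take one spin for each
$v\in W$, placed at $v$, and one for each edge of $\theta$, placed at its
tail. The family of $v\in W$ consists of $v$ and the edges incident to it. The
shared spins are thus the non-terminal edges. We look for laws
\[ r_v\propto\prod_k\big(1+(b_k+\rho_kx_v)\,x_k\big),\qquad
   \tilde r_v\propto r_v\cdot\exp\sum_ky_kx_k, \]
where $k$ runs over the edges incident to $v$. The parameters $(b,\rho,y)$ of
an edge will be different at its two ends.

Under $r_v$, the spin $x_v$ is uniform and $x_k$ has mean $b_k$. Under
$\tilde r_v$, summing over the edge spins shows that $x_v$ has bias
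$\sum_km_k$, where
\[ m=\artanh\frac{\rho\tanh y}{1+b\tanh y}. \]
If this bias is $\eta$, conditioning on $x_v$ shows that an edge spin has mean
\[ \Gamma=\frac{1+\tanh\eta}2\,g(b+\rho)+\frac{1-\tanh\eta}2\,g(b-\rho),
   \qquad g(z)=\frac{z+\tanh y}{1+z\tanh y}. \]
We choose the parameters as functions of trial biases
$\eta_v\in[t_v/4,t_v]$, and then solve for these biases. We will use that
\begin{equation}\label{tanh}
 0.9\,\rho z\le\rho\tanh z\le\artanh(\rho\tanh z)\le\rho z
 \qquad(0\le\rho\le1,\ 0\le z\le\tfrac12).
\end{equation}

\emph{Tails.} At the tail of an edge $k=(v,w)$, set $b=0$,
$y=\sqrt{\theta(k)}$ and $\rho=y/(2t_v)\le1/2$. The products $\rho y$ have sum
$t_v/2$ over the edges leaving $v$. By \eqref{tanh}, the corresponding $m_k$
are positive and their sum lies in $[0.45\,t_v,\,0.5\,t_v]$. The triple of $k$
computed from the trial bias is $(0,B,y)$, where
\[ B=\artanh\Gamma=y+\artanh\big(\rho\tanh(\eta_v-m_k)\big). \]
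Since $|\eta_v-m_k|\le t_v$, we have $|B|\le3y/2$.

\emph{Heads.} If $k$ is not terminal, let $(A',B',y')$ be the image of
$(0,B,y)$ under \eqref{reflect}. As $|\xi|\le17y$, its entries are bounded by
$\sigma_k=100\sqrt{\theta(k)}$. Steepness gives
\[ \sum_{k\text{ entering }w}\sigma_k^2\le10^{-4}\,t_w^2,
   \qquad\text{hence}\qquad \sigma_k\le\frac{t_w}{100}\le\frac{\eta_w}{25}. \]
At $w$, give $k$ the tilt $y'$ and the parameter $b'=\tanh A'$. It remains to
choose $\rho'$ so that $\Gamma=\tanh B'$. On $[-1,1]$ the derivative of $g$
lies between $e^{-2\sigma_k}$ and $e^{2\sigma_k}$, hence within $3\sigma_k$ of
$1$. For $|\rho'|\le1/2$ it follows that
\[ \frac{\partial\Gamma}{\partial\rho'}\ge\tanh\eta_w-3\sigma_k
   \ge\frac{\eta_w}2. \]
At $\rho'=0$ we have $\Gamma=\tanh(A'+y')$, which is within $3\sigma_k$ of
$\tanh B'$. There is thus a unique solution in $[-1/2,1/2]$. It depends
continuously on $(\eta_v,\eta_w)$ and satisfies $|\rho'|\le6\sigma_k/\eta_w$.
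Its contribution $m_k'$ to the bias of $x_w$ satisfies
\[ |m_k'|\le2|\rho'|\sigma_k\le\frac{48\,\sigma_k^2}{t_w},
   \qquad\text{hence}\qquad
   \sum_{k\text{ entering }w}|m'_k|\le0.01\,t_w. \]

\emph{Fixed point.} The actual bias of $x_v$ under $\tilde r_v$ therefore lies
in $[0.44\,t_v,\,0.51\,t_v]$, and it depends continuously on finitely many
trial biases. We have defined a continuous self-map of the compact convex set
$\prod_{v\in W}[t_v/4,t_v]$. By the Schauder--Tychonoff theorem it has a fixed
point, at which the triples computed above are the actual ones.

Lemma \ref{gluing} now applies. The vertex spins have no tilt, so only the
tilts $\sqrt{\theta(k)}$ of terminal edges contribute to $\Xi$. Families have
bounded size, $|b|+|\rho|\le0.51$ at both ends of every edge, and all the
numbers $A,B,C,D,y$ are $O(\sup t_v)$. Thus the beliefs are $M$-bounded, and
$\|dq\|_\infty\asymp\|\Phi\|_\infty\lesssim\sup t_v$. Conversely, $x_v$ has
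bias $0$ under $r_v$ and at least $t_v/4$ under $\tilde r_v$, so
$\|dq\|_\infty\gtrsim\sup t_v$.
\end{proof}

\section{Correspondence Theorems}

\subsection{Critical Points of Bethe Free Energy}

\subsubsection{Local Variations.}

Fix $h\in\obs_0$ and let $H=\zeta h$. The Bethe free energy is the formal sum
\[ \Fb^H(p)=\sum_\alpha c_\alpha\,
   \langle p_\alpha,H_\alpha+\ln p_\alpha\rangle. \]
It may diverge, but its increments under finitely supported changes of $p$ are
well defined. A \emph{local variation} is a field
$z\in\bigoplus_\alpha\obs^*_\alpha$ with $dz=0$. A positive consistent
statistical field $p$ is \emph{critical} if the derivative
$\langle z,c(H+\ln p)\rangle$ vanishes for every local variation $z$. On a
finite system this is the usual notion.

Peltre's theorem 3 extends to this setting with essentially the same proof.

\begin{prop}\label{critical}
Let $u$ have consistent beliefs $q$. Then $q$ is critical for $\Fb^H$ if and
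only if $u\in[h]$.
\end{prop}

\begin{proof}
The spaces $\obs_0$ and $\obs_1$ are the algebraic duals of
$\bigoplus_\alpha\obs^*_\alpha$ and $\bigoplus_{\alpha\to\beta}\obs^*_\beta$,
and $\partial$ is the transpose of $d$. The annihilator of the local
variations is therefore $\Img\partial$. For any $Y\in\obs_0$, the flux
$\varphi_{\alpha\beta}=\mu_{\alpha\beta}Y_\beta$ satisfies
$\partial\varphi=cY-\mu Y$. Taking $Y=H+\ln q=\zeta(h-u)$ gives
\begin{equation}\label{homologous}
 c(H+\ln q)\in h-u+\Img\partial,
\end{equation}
which proves the claim. Note that \eqref{homologous} does not use consistency.
\end{proof}

\subsubsection{Defect of Criticality.}

On a free system, the moments $p^\chi$ are coordinates on consistent fields.
In these coordinates the gradient of the free energy is
\[ \nabla_\chi\Fb^H(p)=\sum_{\alpha\in X_\chi}
   c_\alpha(H_\alpha+\ln p_\alpha)^\chi. \]
By \eqref{green} and \eqref{homologous}, it depends on $h$ only through $[h]$.
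Moreover $p$ becomes exactly critical if $\nabla_\chi\Fb^H(p)\cdot\chi$ is
subtracted from $h_{\bar\chi}$ for every mode $\chi$. For $u\in[h]$ we define
\[ \Def_s(u)=\inf_p\Big(\|q-p\|_s+\|\nabla\Fb^H(p)\|_s\Big), \]
the infimum being over positive consistent statistical fields. A small defect
thus means that $q$ is close to an exact critical point for potentials close
to $h$.

\begin{prop}\label{defect}
On a free system, every $M$-bounded $u$ satisfies, for $1\le s\le\infty$,
\[ \|\Xi\|_s\lesssim\|dq\|_s\asymp\Def_s(u). \]
\end{prop}

\begin{proof}
Lemma \ref{dissipation} gives $\|\Xi\|_s\lesssim\|dq\|_s$, and $dq=d(q-p)$
gives $\|dq\|_s\lesssim\Def_s(u)$.

For the converse, let $\bar p$ be the consistent field of signed measures of
mass one with moments $\bar p^\chi=q^\chi_{\bar\chi}$. Then
$|\bar p_\alpha-q_\alpha|\lesssim\eps_\alpha$, where
$\eps_\alpha=\sum_{\alpha\to\beta}|(dq)_{\alpha\beta}|$. There is therefore
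$\eps_0(N,M)>0$ such that $\bar p_\alpha\ge1/(2M)$ whenever
$\eps_\alpha\le\eps_0$. Let $\Omega'$ be the union of the regions with
$\eps_\alpha>\eps_0$. Define $p$ from $\bar p$ by setting to zero all moments
that involve a variable of $\Omega'$.

The field $p$ is consistent, and $p_\alpha$ is the average of $\bar p_\alpha$
over the variables of $\alpha\cap\Omega'$. In particular $p_\alpha$ is uniform
when $\eps_\alpha>\eps_0$, so $p$ is $2M$-bounded. If $\alpha$ misses
$\Omega'$, then $p_\alpha=\bar p_\alpha$. Otherwise
$|p_\alpha-q_\alpha|\lesssim1\lesssim\eps_{\alpha'}$ for some region $\alpha'$
meeting $\alpha$. Hence $\|p-q\|_s\lesssim\|dq\|_s$. Finally, as $u\in[h]$,
relations \eqref{green} and \eqref{homologous} give
\[ \nabla_\chi\Fb^H(p)=\sum_{\alpha\in X_\chi}
   c_\alpha(\ln p_\alpha-\ln q_\alpha)^\chi, \]
so that $\|\nabla\Fb^H(p)\|_s\lesssim\|p-q\|_s$.
\end{proof}

\subsection{Equilibria of Belief Propagation}

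We say that the \emph{correspondence} holds for a system if, for every $h$,
the map $u\mapsto q$ is a bijection from the equilibria in $[h]$ onto the
critical points of $\Fb^H$. The \emph{bounded correspondence} is the same
statement for bounded equilibria and bounded critical points.

Consistent beliefs have no flux. By proposition \ref{critical}, the (bounded)
correspondence therefore holds exactly when every (bounded) equilibrium is
consistent. An inconsistent equilibrium $u$ violates it for $h=u$. In this
subsection $G$ is connected.

\subsubsection{Hard Constraints.}

We use two standard facts on simple random walk, valid for every vertex $o$
\cite[sections 1 and 2]{Woe00}. If $G$ is recurrent, there are finitely
supported functions $\psi$ with $\psi(o)=1$ and
$\sum_{v\sim w}(\psi(v)-\psi(w))^2$ arbitrarily small. If $G$ is transient,
the Green function gives a bounded $g$ with
$\sum_{w\sim v}(g(v)-g(w))=\mathbf 1_{v=o}$ for all $v$.

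\begin{thm}\label{recurrent}
The bounded correspondence holds for every system over $G$ if and only if $G$
is recurrent.
\end{thm}

\begin{proof}
Let $G$ be recurrent, let $u$ be an $M$-bounded equilibrium, and let $p$ be a
consistent statistical field. Given a finitely supported $\psi$, write
$\psi_\alpha$ for its value at the position of $\alpha$. Pairing
$\partial\Phi=0$ with the field $\psi_\alpha^2(q_\alpha-p_\alpha)$
gives\footnote{This is the cutoff method used for elliptic Liouville theorems,
as in \cite{BCN97}.}
\[ \sum_{\alpha\to\beta}(\psi_\alpha^2+\psi_\beta^2)\,J_{\alpha\beta}
  =\sum_{\alpha\to\beta}(\psi_\alpha^2-\psi_\beta^2)\,
  \big\langle q_\beta+\Sigma^{\beta\alpha}q_\alpha-2p_\beta,\,
  \Phi_{\alpha\beta}\big\rangle. \]
By lemma \ref{dissipation}, the bracket is $O(\sqrt{J_{\alpha\beta}})$. The
Cauchy--Schwarz inequality then yields
\[ \sum_{\alpha\to\beta}(\psi_\alpha^2+\psi_\beta^2)\,J_{\alpha\beta}
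  \lesssim\sum_{\alpha\to\beta}(\psi_\alpha-\psi_\beta)^2
  \lesssim\sum_{v\sim w}(\psi(v)-\psi(w))^2. \]
In the last step we joined the positions of $\alpha$ and $\beta$ by a path of
length at most $N$, each edge being used a bounded number of times. Taking for
$o$ the position of any arrow $a$, recurrence gives $J_a=0$. Hence $dq=0$.

Now let $G$ be transient. Form $G'$ from two copies $V\times\{\pm\}$ of $G$ by
joining the two copies of $o$ with an edge. The function
\[ A_{(v,\pm)}=\pm\big(\tfrac12+g(o)-g(v)\big) \]
is bounded, non-constant and harmonic on $G'$. Indeed, at $(o,\pm)$ the old
edges contribute $\mp1$ to $\sum_{j\sim i}(A_i-A_j)$ and the new edge
contributes $\pm1$. Put a spin on each vertex of $G'$. Take the vertices and
edges of $G'$ as regions, with the constraint $x_i=x_j$ on each edge $ij$.
Constant configurations satisfy all constraints. Let $q_i$ have bias $A_i$,
and let the common value of $x_i$ and $x_j$ have bias $(A_i+A_j)/2$ under
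$q_{ij}$. The flux on $ij\to i$ is $(A_i-A_j)x_i/2$. Its boundary vanishes at
each vertex by harmonicity, and at each edge because $x_i=x_j$ on $E_{ij}$.
This equilibrium is bounded and inconsistent.
\end{proof}

\subsubsection{Free Systems.}

Without constraints, proposition \ref{balance} gives one conservation law for
each mode. This allows much larger graphs.

\begin{thm}\label{free}
The bounded correspondence holds for every free system over $G$ if and only if
$G$ carries no expanding flow. This is the case when $G$ has subexponential
growth. If $G$ is vertex-transitive, subexponential growth is also necessary.
\end{thm}

\begin{proof}
If $G$ carries an expanding flow, lemma \ref{amplify} and proposition
\ref{realise} give bounded potentials with $\Xi=0$ and $dq\ne0$.

Conversely, let $u$ be a bounded inconsistent equilibrium of a free system. By
proposition \ref{balance}, $\sum_aJ_a^\chi=0$ for every mode. Let $Z_\chi$ be
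the common value of $\sum_a(J_a^\chi)_+$ and $\sum_a(J_a^\chi)_-$. For two
arrows $a$ and $b$, set
\[ \theta(a,b)=\sum_{\chi\,:\,Z_\chi>0}
   \frac{(J_a^\chi)_+\,(J_b^\chi)_-}{Z_\chi}. \]
Then $\Out(a)=\sum_\chi(J_a^\chi)_+$ and $\In(a)=\sum_\chi(J_a^\chi)_-$, so
proposition \ref{balance} gives
\[ \Out(a)-\In(a)=J_a\ge\In(a)/K. \]
The function $\theta$ is bounded and vanishes beyond distance $2N$. It is
non-zero because some $J_a$ is positive. Summing it over arrows with given
positions gives an expanding flow on $G$, of ratio $1+1/K$.

The statements on growth follow from lemmas \ref{amplify} and \ref{trees}.
\end{proof}

\subsubsection{Unbounded Potentials.}

Boundedness cannot be dropped over any infinite graph.

\begin{thm}
The correspondence holds for every free system over $G$ if and only if $G$ is
finite. It then holds for every system over $G$.
\end{thm}

\begin{proof}
If $G$ is finite, all potentials are bounded and theorem \ref{recurrent}
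applies.\footnote{For free systems, this direction is the result of
\cite{Pel19,Pel20} recalled in the introduction.}
Otherwise $G$ contains a ray. We place the spins $0,1,2,\dots$ along it, with
families $\{k,k+1\}$. Any triple $(A,B,y)$ can be realised for $k$ in
$\{k,k+1\}$ by
\[ r\propto e^{Ax_k}(1+\rho\,x_kx_{k+1}),\qquad
   \tilde r\propto r\cdot e^{yx_k+zx_{k+1}}, \]
where $|\rho|<1$ and $z$ are chosen with $\rho\tanh z=\tanh(B-A-y)$. This
determines the triple of $k+1$ in this family, and \eqref{reflect} prescribes
its triple in the next one. Start from the triple $(0,1,0)$ for the spin $0$.
The only unshared spin then has no tilt, so lemma \ref{gluing} gives an
equilibrium. It is inconsistent because $A\ne B$ at the spin $0$.
\end{proof}

\subsection{Stability of the Correspondence}

By proposition \ref{defect}, beliefs with a small defect move slowly. We now
decide when the converse holds independently of the volume. The graph need not
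be connected, so that it may be the disjoint union of a sequence of finite
networks.

\begin{thm}
Let $G$ have bounded degree and let $1\le s\le\infty$. The following are
equivalent.
\begin{enumerate}
\item[(i)] For all $N$ and $M$ there is a constant $K_0$ such that, on every
finite free $N$-local system over $G$, all $M$-bounded potentials satisfy
\[ K_0^{-1}\,\|\Xi(u)\|_s\le\Def_s(u)\le K_0\,\|\Xi(u)\|_s. \]
\item[(ii)] Either $s=2$, or $G$ has uniformly subexponential growth.
\end{enumerate}
\end{thm}

\begin{proof}
By proposition \ref{defect}, statement (i) amounts to a bound
\begin{equation}\label{stable}
 \|dq\|_s\le K_1\|\Xi\|_s
\end{equation}
with $K_1$ depending only on $G$, $s$, $N$ and $M$.

\emph{Sufficiency.}\footnote{The exponential weights are those of Combes and
Thomas \cite{CT73}. Uniformly subexponential growth plays the same role in the
$\ell^p$-independence of Laplace spectra \cite{Stu93,BHK13}.}
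Take $K$ from proposition \ref{balance}, and $\lambda>0$ with
$e^{\lambda N}-1=1/(2K)$. Let $w$ be either the constant $1$ or the weight
$e^{-\lambda\dist(o,\cdot)}$. We have $|w_\chi-w_a|\le w_a/(2K)$ whenever
$J_a^\chi\ne0$. The three relations of proposition \ref{balance}, followed by
the Cauchy--Schwarz inequality and lemma \ref{dissipation}, give
\[ \frac12\sum_aw_aJ_a\ \le\ \sum_\chi w_\chi\sum_aJ_a^\chi
  \ \lesssim\ \Big(\sum_aw_aJ_a\Big)^{1/2}
  \Big(\sum_\alpha w_\alpha|\Xi_\alpha|^2\Big)^{1/2}. \]
Therefore $\sum_aw_a|(dq)_a|^2\lesssim\sum_\alpha w_\alpha|\Xi_\alpha|^2$.
With $w=1$, this is \eqref{stable} for $s=2$. With $o$ the position of $a$, it
gives the local estimate
\[ |(dq)_a|\lesssim\sum_\alpha e^{-\lambda\dist(a,\alpha)/2}\,|\Xi_\alpha|. \]
Under uniformly subexponential growth, the row and column sums of this kernel
are bounded independently of the system. Schur's test gives \eqref{stable} for
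all $s$.

\emph{Necessity for $s>2$.} Suppose that growth is not uniformly
subexponential. Lemma \ref{trees} and proposition \ref{realise} give finite
systems, with fixed $N$ and $M$, on which $\|dq\|_s\ge\|dq\|_\infty\gtrsim1$
while $\|\Xi\|_s$ is arbitrarily small. So \eqref{stable} fails.

\emph{Necessity for $s<2$.} Suppose again that growth is not uniformly
subexponential, but that \eqref{stable} holds. Let $s'>2$ be the conjugate
exponent, and let $\theta$ be one of the flows of lemma \ref{trees} for $s'$.
The constants below may depend on $K_1$, but not on $\theta$.

Apply proposition \ref{realise} to $\eps^2\theta$ for $0<\eps\le1$. We obtain
$M$-bounded beliefs $q^\eps$ on one finite system, with
\[ \|dq^\eps\|_\infty\asymp\eps,\qquad
   \|\Xi(q^\eps)\|_{s'}\lesssim\eps\,\leak_{s'}(\theta). \]
Along a sequence $\eps\to0$ they converge to a consistent $M$-bounded field
$p$. For $z\in\bigoplus_\alpha\obs^*_\alpha$, set $Lz=\partial(dz/p)$, where
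$(dz)_{\alpha\beta}$ is divided pointwise by $p_\beta$. The mean value theorem
gives
\[ \Xi(p+z)=Lz+o(\|dz\|_\infty)\qquad(z\to0). \]
Thus \eqref{stable}, for $2M$-bounded beliefs, implies
$\|dz\|_s\lesssim\|Lz\|_s$ for all $z$.

In mode coordinates $L$ is a symmetric matrix with kernel $\Ker d$, since
\[ \langle z',Lz\rangle=\sum_{\alpha\to\beta}\ \sum_{x\in E_\beta}
   \frac{(dz')_{\alpha\beta}(x)\,(dz)_{\alpha\beta}(x)}{p_\beta(x)}. \]
The orthogonal projection $\Pi$ onto $(\Ker d)^\perp$ subtracts from
$z^\chi_\alpha$ its mean over $X_\chi$. Hence
$\|\Pi z\|_t\asymp\|dz\|_t\lesssim\|z\|_t$ for every exponent $t$. The
pseudo-inverse $L^+$ satisfies $LL^+=L^+L=\Pi$ and $\Pi L^+=L^+$, so that
\[ \|L^+z\|_s\asymp\|dL^+z\|_s\lesssim\|\Pi z\|_s\lesssim\|z\|_s. \]
As $L^+$ is symmetric, it obeys the same bound in the dual norm
$\|\cdot\|_{s'}$. It follows that
$\|dz\|_{s'}\asymp\|L^+Lz\|_{s'}\lesssim\|Lz\|_{s'}$. Take $z=q^\eps-p$,
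divide by $\eps$ and let $\eps\to0$. We obtain $1\lesssim\leak_{s'}(\theta)$,
whereas lemma \ref{trees} provides flows with arbitrarily small leak.
\end{proof}

\end{document}
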